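# Forest Pursuit for compressively sampled graph signals with an unknown edge map

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph-based transform compresses an image because its graph is cut along the image boundaries, but a compressive sampling decoder does not know those boundaries. This paper determines the cost of not knowing them, on every weighted graph, when smoothness is measured by the Dirichlet energy. Let a known graph have $N$ vertices and Laplacian eigenvalues $\lambda_1\le\dots\le\lambda_N$, with $\lambda_{K+1}>0$. Suppose that a fixed signal has energy $\mathcal E$ once $s$ unknown links are removed. From $O(K+s\log(eN/s))$ Gaussian measurements, a procedure with polynomial-time iterations converges geometrically to squared error $O(\mathcal E/\lambda_{K+1})$, with probability at least $9/10$. It is stable under noise and model error, and links may be counted by their weighted effective resistance. On every graph, no stable scheme does better beyond constant factors. We also construct, on every connected graph, a random orthonormal Haar basis in which such signals have tree-sparse approximations. In expectation, their size and squared error match $K+s$ and $\mathcal E/\lambda_{K+1}$ up to squared logarithms.

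## 1 Introduction

Compressive sampling (CS) recovers a signal from few linear measurements when the decoder knows a domain in which the signal is compressible. Procedures such as CoSaMP [1] use of the order of $K\log(N/K)$ measurements for $K$ coefficients, and the logarithm disappears when the coefficients form a tree [2]. Colonnese et al. [3] proposed to rely on a weaker, nested organization. Their most distinctive example is given by textures, which concentrate on the first coefficients of the graph-based transform (GBT) [4] but on which the tree-based decoders they tested fail.

The GBT is the Laplacian eigenbasis of a graph whose links are removed across the image boundaries. It therefore depends on the very image to be recovered. In [3], the graph is borrowed from a representative image, while in [5] it is selected among candidate graphs by cross-validation. Two questions remain. How many measurements does an efficient decoder need when its graph misses part of the true edge map? Can a tree structure be restored without knowing that map?

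For piecewise constant signals, results on general graphs are available [6–8]. For piecewise smooth signals on the plain pixel lattice, one can use quadtrees. Graphs adapted to a texture, however, may be weighted, irregular or nonlocal. Relating smoothness to sparsity on general graphs is among the open issues discussed in [9].

We address both questions with no assumption on degrees, weights or geometry. First, we introduce a procedure called Forest Pursuit. Let the true graph differ from the known one in at most $s$ links, let $\lambda'_i$ be its eigenvalues, with $\lambda'_{K+1}>0$, and let $\alpha_i$ be the coefficients of a fixed signal in its unknown GBT. From $O(K+s\log(eN/s))$ Gaussian measurements, with probability at least $9/10$, the procedure reaches a squared error of order

$$\sum_i\min\{1,\lambda'_i/\lambda'_{K+1}\}\,\alpha_i^2 .$$

Second, we prove that the underlying guarantee is optimal up to constants on each individual graph. Third, we construct a random hierarchical orthonormal basis that serves every edge map, at the price of logarithmic factors.

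Smoothness is of first order throughout. In particular, we do not claim exact recovery of every signal that is sparse in the unknown GBT. The results are analytical, and the constants are not optimized.

Section 2 fixes the notation, and Section 3 introduces the signal model. Section 4 presents Forest Pursuit and proves its convergence and optimality. Section 5 constructs the hierarchical basis, and Section 6 concludes.

## 2 Compressive sampling and graph basics

A signal $x\in\mathbb R^N$ is observed through

$$y=\Phi x+n, \tag{1}$$

where $\Phi$ is $M\times N$ with independent $\mathcal N(0,1/M)$ entries and $n$ is arbitrary. Vector norms are Euclidean, and $c,C$ denote positive absolute constants.

We use the following standard fact [10]. For each $\delta\in(0,1)$ there is $c_\delta>0$ such that, for any fixed subspace $U$ of dimension at most $c_\delta M$, with probability at least $1-2e^{-c_\delta M}$,

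$$|\langle a,(I-\Phi^T\Phi)a'\rangle|\le\delta\|a\|\|a'\|\qquad\text{for all }a,a'\in U. \tag{2}$$

The samples are indexed by the vertex set $V$ of a known undirected graph $G$ with positive weights $w_e$. We call its edges *links*, to distinguish them from image edges. Its Laplacian $L$ is defined by

$$x^TLx=\sum_{e=\{u,v\}}w_e(x_u-x_v)^2$$

and has eigenvalues $0=\lambda_1\le\dots\le\lambda_N$. The GBT of a graph is an orthonormal eigenbasis of its Laplacian, listed in this order.

Let $R_e$ be the effective resistance between the ends of $e$. Then $w_eR_e\le1$ and $\sum_ew_eR_e\le N-1$ [11].

## 3 Signals with an unknown edge map

An *edge map* is any set $S$ of links. We define

$$\mathcal E_S(g)=\sum_{e=\{u,v\}\notin S}w_e(g_u-g_v)^2,\qquad \rho(S)=\sum_{e\in S}w_eR_e .$$

We always have $\rho(S)\le|S|$, and on dense graphs $\rho(S)$ can be much smaller. When $\lambda_{K+1}>0$, the compressibility of $x$ is measured by

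$$\sigma_{K,s}(x)^2=\min_{g\in\mathbb R^N,\ \rho(S)\le s}\Big\{\|x-g\|^2+\frac{\mathcal E_S(g)}{\lambda_{K+1}}\Big\}. \tag{3}$$

This is a graph version of the weak membrane energy [12]. Our decoder never has to solve this minimization.

Our main tool is a random forest. For $q>0$, join a new vertex to every vertex of $G$ by a link of weight $q$. Draw a spanning tree with probability proportional to the product of its weights, and delete the new vertex. The result is a *$q$-forest* $F$, rooted at the former neighbors of the deleted vertex. Let $\pi_F(u)$ be the path from $u$ to its root. Let $P_F$ be the orthogonal projection that averages a signal over each component of $F$.

The random walk on $G$ jumps from $u$ to $v$ at rate $w_{uv}$, so its transition matrix is $p_t=e^{-tL}$. A *$q$-walk* is this walk stopped at an independent exponential time of mean $1/q$. We need three known facts.

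- **(F1)** The path $\pi_F(u)$ has the law of the chronological loop erasure of a $q$-walk from $u$. More generally, fix $B\subseteq V$ and let $F_B$ be the union of the rooted paths $\pi_F(v)$, $v\in B$. Given $F_B$, the path $\pi_F(u)$ is distributed as follows: run a $q$-walk, stop it if it reaches $F_B$, erase its loops, and continue along $F_B$ if it was reached. This is Wilson's theorem [13].
- **(F2)** $\Pr(e\in F)\le w_eR_e$, by Kirchhoff's formula and Rayleigh's monotonicity principle [11].
- **(F3)** $\mathbb EP_F=q(qI+L)^{-1}$ [14,15]. Indeed, by (F1), row $u$ of the right-hand side is the law of the root of $u$. Given the links of $F$, each root is uniform in its tree.

Let $\theta(u,v)=-\theta(v,u)$ be a function on oriented links. We write $\theta(\gamma)$ for its sum along a path $\gamma$.

**Lemma 3.1.** *Fix $q_1,\dots,q_l>0$. Starting at $u$, run a $q_1$-walk, then a $q_2$-walk from its endpoint, and so on. Let $\gamma_u$ be the concatenation of their loop erasures. Then*

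$$\sum_u\mathbb E\,\theta(\gamma_u)^2\le2\Big(\sum_{i=1}^l\frac1{q_i}\Big)\sum_ew_e\theta(e)^2 .$$

The proof is in Appendix 1. The function $\theta$ need not be a gradient. We may therefore take

$$\theta(u,v)=(g_v-g_u)\,\mathbf 1\{\{u,v\}\notin S\},\qquad\text{so that}\quad\sum_ew_e\theta(e)^2=\mathcal E_S(g). \tag{4}$$

The next lemma shows that a forest drawn without knowledge of $S$ becomes adapted to the signal after a few cuts.

**Lemma 3.2.** *For all $x,g,S$, a $q$-forest satisfies*

$$\mathbb E|F\cap S|\le\rho(S),\qquad \mathbb E\|x-P_{F\setminus S}\,x\|^2\le2\|x-g\|^2+4\mathcal E_S(g)/q .$$

*Proof.* The first bound is (F2). With $\theta$ as in (4), put $\tilde g_u=g_u+\theta(\pi_F(u))$. If the link from $u$ to its parent $v$ is not in $S$, then $\tilde g_u=\tilde g_v$. Hence $\tilde g$ is constant on the components of $F\setminus S$, and

$$\|x-P_{F\setminus S}\,x\|\le\|x-g\|+\|g-\tilde g\|.$$

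By (F1) and Lemma 3.1, $\mathbb E\|g-\tilde g\|^2\le2\mathcal E_S(g)/q$. □

## 4 Forest Pursuit

A $q$-forest has $\sum_iq/(q+\lambda_i)$ trees on average. This can far exceed the number of eigenvalues below $q$, so estimating one mean value per tree would cost too many measurements. We discard these means and use several forests instead. By (F3), the remaining details determine the signal stably outside a subspace of dimension $K$. By Lemma 3.2, the details in each forest are close to a step function with few steps.

Algorithm 1 combines these observations. We view $\mathbb R^{mN}$ as $m$ blocks of length $N$. Let $\Sigma_r$ be the set of linear combinations of the indicators of at most $r$ disjoint intervals, each contained in one block.

---

**Algorithm 1** Forest Pursuit

**Input:** $G,\Phi,y,K,s$.

**Initialization:**

1. Set $q=\lambda_{K+1}$, $m=\lceil128\log(40N)\rceil$ and $k=\min\{N,\lceil120s\rceil\}$.
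2. Draw independent $q$-forests $F_1,\dots,F_m$. For each, list the vertices in depth-first order, one tree after another.
3. Define $\Lambda z=m^{-1/2}\big((I-P_{F_1})z,\dots,(I-P_{F_m})z\big)$, with block $i$ listed in the order of $F_i$.
4. Set $H=\Lambda^T\Lambda$. Let $\Pi$ project on $K$ eigenvectors of $H$ with the smallest eigenvalues, and set $W=(I-\Pi)H^\dagger$, where $\dagger$ denotes the pseudo-inverse.
5. Set $f^{(0)}=0$, $d^{(0)}=0$ and $x^{(0)}=0$.

**Loop on $j$:**

1. Proxy: $z=x^{(j)}+\Phi^T(y-\Phi x^{(j)})$.
2. Coarse layer: $f^{(j+1)}=\Pi z$.
3. Detail layer: $d^{(j+1)}$ is a point of $\Sigma_{mk}$ nearest to $\Lambda z$.
4. Estimate: $x^{(j+1)}=f^{(j+1)}+W\Lambda^Td^{(j+1)}$.

---

The forests can be drawn link by link using Kirchhoff's formula. The detail layer is a one-dimensional segmentation problem, solved exactly by dynamic programming over the position and the number of intervals used. Besides two eigendecompositions, the initialization and each iteration thus take a number of arithmetic operations polynomial in $N$ and $M$.

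### 4.1 Convergence and optimality

The theorem has two parts. The first concerns Algorithm 1, and the second concerns all possible schemes.

**Theorem 4.1 (Part I: Convergence).** *Let $G$ be any weighted graph. Let $1\le K<N$ satisfy $\lambda_{K+1}>0$, let $1\le s\le N$, and suppose that*

$$M\ge C\big(K+s\log(eN/s)\big). \tag{5}$$

*Fix $x\in\mathbb R^N$. With probability at least $9/10$ over $\Phi$ and the forests, for every $n$ and every $j$,*

$$\|x-x^{(j)}\|\le2^{2-j}\|x\|+180\,\sigma_{K,s}(x)+48\|n\|. \tag{6}$$

*Proof.* Let $(g,S)$ attain the minimum in (3). Define $d^*\in\mathbb R^{mN}$ by its blocks

$$d_i^*=m^{-1/2}(P_{F_i\setminus S}-P_{F_i})x,$$

and put $\eta=\|\Lambda x-d^*\|$. Each difference of projections is itself an orthogonal projection, so $\|d^*\|\le\|x\|$.

*Step 1: the forests.* We claim that each of the following fails with probability at most $1/40$:

$$\eta^2\le160\,\sigma_{K,s}(x)^2,\qquad d^*\in\Sigma_{mk},\qquad \lambda_{K+1}(H)\ge1/4. \tag{7}$$

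For the first, $\eta^2$ is the average of $\|x-P_{F_i\setminus S}\,x\|^2$ over $i$. Lemma 3.2 gives $\mathbb E\eta^2\le4\sigma_{K,s}(x)^2$, and Markov's inequality applies.

For the second, note that $d_i^*$ vanishes on every tree containing no link of $S$. Consider a tree containing $r\ge1$ such links. The tree and each of its descendant subtrees are intervals in depth-first order. Hence $d_i^*$ has at most $2r+1\le3r$ constant pieces on it. With probability at least $39/40$ we have $\sum_i|F_i\cap S|\le40ms$, which gives at most $120ms$ intervals. If $k=N$, membership in $\Sigma_{mk}$ is automatic.

For the third, we use the matrix Hoeffding inequality [16]. A sum of $m$ independent centered symmetric $N\times N$ matrices of norm at most one has an eigenvalue above $t$ with probability at most $Ne^{-t^2/(8m)}$. Take $t=m/4$ and use (F3). With probability at least $39/40$,

$$H\succeq L(qI+L)^{-1}-I/4 .$$

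The $(K+1)$-st eigenvalue of $L(qI+L)^{-1}$ is $1/2$, which proves the claim.

From now on, fix forests satisfying (7). Then $WH=I-\Pi$ and $\|W\|\le4$. Also $\|W\Lambda^T\|\le2$, because $WHW=W$. Setting $b=W\Lambda^T(\Lambda x-d^*)$, we obtain

$$x=\Pi x+W\Lambda^Td^*+b,\qquad\|b\|\le2\eta. \tag{8}$$

*Step 2: the measurements.* Let $\mathcal U$ be the family of subspaces

$$\operatorname{range}\Pi,\qquad\operatorname{span}b,\qquad(I-P_{F_i})U,\qquad W(I-P_{F_i})U .$$

Here $1\le i\le m$, and $U$ runs over the spaces of step functions with at most $2k$ prescribed jump positions in the order of $F_i$.

The family is independent of $\Phi$. It has at most $2+2m(eN/k)^{2k}$ members, each of dimension at most $K+2k+1$. Moreover,

$$\log m+k\log(eN/k)\le Cs\log(eN/s).$$

Apply (2) with $\delta=1/108$ to the sum of each pair of members. By (5) and a union bound, with probability at least $39/40$, inequality (2) holds whenever $a$ and $a'$ lie in members of $\mathcal U$. We assume this event too.

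*Step 3: splitting a difference of details.* Let $h$ be a difference of two elements of $\Sigma_{mk}$, so that $h\in\Sigma_{4mk}$. Within each block, divide its intervals into groups of $k$, with at most one incomplete group. This writes $h$ as a sum of at most $5m$ vectors with disjoint supports. Their norms sum to at most $\sqrt{5m}\|h\|$. Applying $\Lambda^T$ gives

$$\Lambda^Th=\sum_ra_r,\qquad\sum_r\|a_r\|\le\sqrt5\,\|h\|, \tag{9}$$

where each $a_r$ lies in some $(I-P_{F_i})U$. The number of forests has cancelled from this bound.

*Step 4: contraction.* Put

$$\varepsilon_j=\|f^{(j)}-\Pi x\|+\|d^{(j)}-d^*\| .$$

By (8),

$$x^{(j)}-x=(f^{(j)}-\Pi x)+W\Lambda^T(d^{(j)}-d^*)-b. \tag{10}$$

By (9), this is a sum of vectors from members of $\mathcal U$ whose norms total at most $9\varepsilon_j+2\eta$. The error of the proxy is

$$z-x=(I-\Phi^T\Phi)(x^{(j)}-x)+\Phi^Tn .$$

Hence every unit vector $a$ in a member of $\mathcal U$ satisfies

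$$|\langle a,z-x\rangle|\le\beta_j:=\delta(9\varepsilon_j+2\eta)+2\|n\|. \tag{11}$$

In particular, $\|f^{(j+1)}-\Pi x\|\le\beta_j$.

Now let $h=d^{(j+1)}-d^*$. Since $d^*\in\Sigma_{mk}$, the point $d^{(j+1)}$ is at least as close to $\Lambda z$ as $d^*$ is. Expanding the squares and using (9) and (11),

$$\|h\|^2\le2\langle\Lambda x-d^*,h\rangle+2\langle z-x,\Lambda^Th\rangle\le(2\eta+2\sqrt5\,\beta_j)\|h\| .$$

Therefore

$$\varepsilon_{j+1}\le2\eta+6\beta_j\le\varepsilon_j/2+3\eta+12\|n\| .$$

As $\varepsilon_0\le2\|x\|$, this yields $\varepsilon_j\le2^{1-j}\|x\|+6\eta+24\|n\|$. Finally, (10) gives $\|x^{(j)}-x\|\le2\varepsilon_j+2\eta$. Since $14\sqrt{160}<180$, we obtain (6). □

We now express the guarantee in the unknown transform domain.

**Corollary 4.1.** *Let $G'$ be obtained from $G$ by deleting, adding or reweighting at most $s$ links, where $s\ge1$ is an integer and $K+s<N$. Let $\lambda'_i$ be its eigenvalues, with $\lambda'_{K+1}>0$, and let $\alpha_i$ be the coefficients of a fixed $x$ in its GBT. Under (5), run Algorithm 1 on $G$ with parameters $K+s$ and $s$. With probability at least $9/10$,*

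$$\|x-x^{(j)}\|\le2^{2-j}\|x\|+180\Big(\sum_i\min\Big\{1,\frac{\lambda'_i}{\lambda'_{K+1}}\Big\}\alpha_i^2\Big)^{1/2}+48\|n\| .$$

*Proof.* Let $S$ be the set of modified links of $G$, so that $\rho(S)\le s$. Let $g$ be the sum of the first $K$ GBT terms of $x$. Then

$$\|x-g\|^2=\sum_{i>K}\alpha_i^2,\qquad\mathcal E_S(g)\le\sum_{i\le K}\lambda'_i\alpha_i^2 .$$

The two Laplacians differ by a matrix of rank at most $s$, so interlacing gives $\lambda_{K+s+1}\ge\lambda'_{K+1}$. Apply Part I, enlarging $C$. □

**Theorem 4.1 (Part II: Optimality).** *Fix any weighted graph, $C_0\ge4$, $T>0$ and $s\ge0$. Consider any random $M\times N$ sensing matrix and any decoder, both possibly depending on the graph. Suppose that for each $x$, from noise-free measurements and with probability at least $9/10$, the output satisfies*

$$\|x-\hat x\|^2\le C_0\min_{g,\ \rho(S)\le s}\big\{\|x-g\|^2+T\mathcal E_S(g)\big\}. \tag{12}$$

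*If $2M\le N$, then $T\lambda_{2M}\ge1/(400C_0)$. If $4\le s\le N$, then $M\ge c\,s\log(eN/s)/\log C_0$.*

*Proof.* Draw $x$ from the standard Gaussian law on the span of the first $2M$ eigenvectors. Given the matrix and the measurements, $x$ is a standard Gaussian on an affine space of dimension at least $M$. Since centered balls maximize Gaussian measure,

$$\Pr(\|x-\hat x\|^2\le M/50)\le\Pr(\chi_M^2\le M/50)\le(e/50)^{M/2}<1/4 .$$

By Markov's inequality, $x^TLx\le8M\lambda_{2M}$ with probability at least $3/4$. Take $g=x$ and $S=\emptyset$ in (12). With positive probability all three events are favorable, and then $M/50\le8MC_0T\lambda_{2M}$.

For the second claim, let $V_0$ consist of the vertices $u$ with $\sum_{e\ni u}w_eR_e\le4$. These sums total less than $2N$ over all vertices, so $|V_0|\ge N/2$. Let $g$ have at most $r=\lfloor s/4\rfloor$ nonzero entries, all in $V_0$. The links incident with its support form an edge map with $\rho(S)\le s$ and $\mathcal E_S(g)=0$.

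The scheme therefore recovers every signal on $V_0$ within $\sqrt{C_0}$ times its best $r$-term error. By Price and Woodruff [17], such a guarantee requires $\Omega(r\log(|V_0|/r)/\log C_0)$ measurements. □

Thus neither term of (5) can be reduced, and the eigenvalue in (3) cannot be improved, beyond constant factors in the error and in the number of measurements.

### 4.2 Related works

The closest guarantees concern piecewise constant signals. Random spanning tree wavelets and the effective resistance of a cut appear in [6], and the latter also governs the denoising bounds of [7]. Gradient-sparse signals are recovered from linear measurements in [8,18], and the depth-first reduction to one dimension is used in [19]. Theorem 4.1 allows an arbitrary smooth variation between the cuts, at the optimal spectral price.

The perturbed graph problem is posed in [5], for signals that may occupy arbitrary frequencies. That model is broader than ours, but its treatment relies on a search over graphs. If the matrix may be tailored to $G$, one can also sketch the differences across links and measure the low frequencies directly. This multiplies the term $\|x-g\|^2$ in (3) by as much as $\lambda_N/\lambda_{K+1}$.

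Averaging over random forests is used for Tikhonov smoothing in [15]. Our use of it is akin to cycle spinning [20], and Step 4 follows the usual analysis of thresholding in a frame [21]. Hierarchical representations on graphs are studied in [22–24], with guarantees expressed through the chosen hierarchy. To our knowledge, neither Theorem 4.1 nor the following bound for arbitrary edge maps has appeared before.

## 5 A nested orthonormal basis on every graph

Forest Pursuit uses a redundant representation. We now show that a single orthonormal basis comes within logarithmic factors of it, and has the tree structure used in [2].

Consider a binary tree with leaf set $V$. Each internal node defines a unit vector of zero sum that is constant on each of its two children and vanishes elsewhere. Together with the normalized constant, these vectors form an orthonormal *Haar basis*. A signal is *$\nu$-tree-sparse* if it is a combination of at most $\nu$ vectors, consisting of the constant and the Haar vectors of a rooted subtree.

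**Theorem 5.1.** *Every connected weighted graph has a random Haar basis, whose law depends only on the graph, with the following property. For every $g$, every $S$ and every integer $1\le K\le N/3$, there is a $\nu$-tree-sparse signal $\tilde g$ such that*

$$\mathbb E\nu\le60K+24\rho(S)\log_2^2(N/K),\qquad\mathbb E\|g-\tilde g\|^2\le16\log^2(2N/K)\,\frac{\mathcal E_S(g)}{\lambda_{K+1}} .$$

We move the vertices along random paths and merge them in layers. The paths must merge quickly, yet use each link only a few times. The possible speed of merging is governed by

$$Z(t)=\sum_v\max_up_t(u,v).$$

This function is continuous, with $Z(0)=N$. It is nonincreasing, because the rows of $p_{t+t'}$ are averages of the rows of $p_t$.

**Lemma 5.1.** *For $1\le K<N$, we have $Z(t)\le\frac32K+\frac52Ne^{-t\lambda_{K+1}}$.*

The proof is in Appendix 2. Put $N_l=2^{-l}N$ and $A_0=V$. For every $l\ge1$ with $N_l\ge3$, let $t_l$ be the first time at which $Z(t)\le N_l$. Set $q_l=1/(8t_l)$ and run Algorithm 2 with fresh randomness.

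---

**Algorithm 2** Construction of the $l$-th layer

1. Include each vertex of $A_{l-1}$ in a set $B$ independently with probability $1/8$.
2. Draw a $q_l$-forest $F$ and retain $F_B$. For $u\in B$, set $\pi_l(u)=\pi_F(u)$.
3. Independently, draw an exponential time $\zeta$ of mean $1/q_l$ and standard exponential variables $\xi_v$, $v\in V$.
4. For $u\in A_{l-1}\setminus B$, set $Y_u=\arg\min_v\xi_v/p_\zeta(u,v)$. Draw a walk of duration $\zeta$ from $u$, conditioned to end at $Y_u$.
5. Stop this walk if it reaches $F_B$, and erase its loops. Call the result the *branch* of $u$. Let $\pi_l(u)$ be the branch, continued along $F_B$ if $F_B$ was reached.
6. Let $A_l$ be the set of endpoints of the paths $\pi_l(u)$.

---

Step 4 is a form of correlated sampling [25]. The role of $B$ is inspired by the sampling argument of [26].

*Proof of Theorem 5.1.* We first analyze one layer, conditionally on $A_{l-1}$.

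*Step 1: marginal laws.* Given $\zeta$, the vertex $Y_u$ has law $p_\zeta(u,\cdot)$. Hence each walk of Step 4 is, on its own, a $q_l$-walk independent of $F_B$. By (F1), for each $u$,

$$(B,F_B,\pi_l(u))\ \text{ has the same law as }\ (B,F_B,\pi_F(u)). \tag{13}$$

*Step 2: number of endpoints.* Each endpoint is a root of $F_B$ or some $Y_u$. On average, $F_B$ has at most $|A_{l-1}|/8$ roots. Also $\Pr(\zeta<t_l)\le1/8$.

Fix $\zeta\ge t_l$. The minimum defining $Y_u$ is a standard exponential variable. Except with probability $e^{-3}$, the vertex $Y_u$ thus belongs to

$$\{v:\ \xi_v\le3\max_{u'}p_\zeta(u',v)\},$$

a set of expected size at most $3Z(\zeta)\le3N_l$. Since $1/4+e^{-3}<0.3$, we get $\mathbb E|A_l|\le0.3\,\mathbb E|A_{l-1}|+3N_l$. By induction,

$$\mathbb E|A_l|\le8N_l. \tag{14}$$

*Step 3: uses of a link.* Count a link $e$ once if it lies in $F_B$, and once for each branch containing it. By (13) and linearity of expectation, the mean count can be computed as though all paths came from the same forest $F$.

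Given $F$, let $r$ be the number of $u\in A_{l-1}$ with $e\in\pi_F(u)$. If one of these vertices is in $B$, the count is one. Otherwise, which has probability $(7/8)^r$, the count is $r$. Since $r(7/8)^r<3$, the mean count is at most

$$4\Pr(e\in F)\le4w_eR_e. \tag{15}$$

*Step 4: the approximation.* For each layer, form an abstract rooted forest from $F_B$ and a separate copy of each branch. Glue a branch to $F_B$ if it ends there, and glue together the ends of the other branches that have the same endpoint. The roots correspond to $A_l$, and the arcs correspond to the uses counted in Step 3.

Attach each root $u$ of layer $l-1$ to the start of $\pi_l(u)$ by an auxiliary arc. Layer zero consists of isolated copies of the vertices. Join the roots of the last layer to a common root, and list the leaves $V$ in depth-first order. The leaves below any arc then form an interval. The roots of layer $l$ partition $V$ into $|A_l|$ intervals, called *cells*, and these partitions are nested.

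Choose $l$ with $3K\le N_l<6K$. Let $\gamma_u$ be the route of $u$ through the first $l$ layers. With $\theta$ as in (4), put $\tilde g_u=g_u+\theta(\gamma_u)$. By (13), the route has the law required in Lemma 3.1, so

$$\mathbb E\|g-\tilde g\|^2\le16(t_1+\dots+t_l)\,\mathcal E_S(g).$$

For $i\le l$, Lemma 5.1 gives $t_i\le\log(5\cdot2^i)/\lambda_{K+1}$. The error bound follows, because

$$\sum_{i\le l}\log(5\cdot2^i)\le(l\log2+\log6)^2\le\log^2(2N/K).$$

By telescoping, $\tilde g_u$ equals the value of $g$ at the end of $\gamma_u$, minus the increments of $g$ along the arcs of $\gamma_u$ that come from $S$. Thus $\tilde g$ is a combination of the cell indicators and of $J$ further interval indicators, one for each such arc in the first $l$ layers. By (15), $\mathbb EJ\le4l\rho(S)$.

*Step 5: the basis.* Ordered items with probabilities $a_i$ can be placed, in order, at the leaves of a binary tree with depths at most $\log_2(1/a_i)+2$ [27]. Apply this to the subcells of each cell, with probabilities proportional to their sizes, and to the last partition of $V$. The resulting binary tree does not depend on $g$, $S$ or $K$. Below a cell $Q$ of layer $l$, its depth is at most $\log_2|Q|+2l$.

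The nodes on which $\tilde g$ is not constant form a rooted subtree, and all other Haar coefficients vanish. The constant and the nodes strictly above the cells account for $|A_l|$ vectors.

Within a cell $Q$, at most $2^{1-l}|Q|$ nodes have depth less than $\max\{0,\lceil\log_2|Q|\rceil-l\}$. Each jump of $\tilde g$ inside a cell lies in at most $3l$ further internal nodes, and there are at most $2J$ such jumps. Hence

$$\nu\le|A_l|+2N_l+6lJ .$$

With (14), this gives $\mathbb E\nu\le10N_l+24l^2\rho(S)$, as required. □

## 6 Conclusion

For signals of small Dirichlet energy between unknown boundaries, an efficient decoder does not need the edge map. On any weighted graph, a map of weighted effective resistance $s$ costs of the order of $s\log(eN/s)$ additional Gaussian measurements, and this cost is necessary for stable recovery. On connected graphs, the same signals have tree-sparse approximations in a random nested basis built from the known graph alone. Two questions are left open: whether the logarithms in Theorem 5.1 can be reduced, and what can be achieved for smoothness of higher order.

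## Appendix 1

*Proof of Lemma 3.1.* We first treat a walk without loop erasure, using the time-reversal argument of [28]. Start the walk $X$ from the uniform law and run it for a fixed time $t$. Put

$$\Theta=\theta(X[0,t]),\qquad D=\int_0^t\sum_vw_{X_\tau v}\,\theta(X_\tau,v)\,d\tau .$$

The difference $\Theta-D$ is a compensated sum of jumps. By stationarity,

$$\mathbb E(\Theta-D)^2=\frac{2t}N\sum_ew_e\theta(e)^2 .$$

Time reversal preserves the law of $X$ and the value of $D$, and it changes the sign of $\Theta$. Therefore $\mathbb E[\Theta D]=0$, and $\mathbb E\Theta^2$ is at most the right-hand side above. Multiply by $N$ and average over a duration equal to the sum of the exponential times. This proves the lemma for the unerased paths.

It remains to show that erasing loops cannot increase the second moment. A $q$-walk from $u_0$ visits the sequence $(u_0,\dots,u_r)$ with probability

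$$\frac{q\prod_{i<r}w_{u_iu_{i+1}}}{\prod_{i\le r}(q+L_{u_iu_i})} .$$

The sequences with loop erasure $(v_0,\dots,v_h)$ are obtained, each in a unique way, by inserting at each $v_i$ a closed walk that avoids $v_0,\dots,v_{i-1}$. Reversing all these closed walks preserves the probability and the loop erasure. It also changes the sign of their contribution to $\theta$.

Apply this involution to each of the $l$ walks. It shows that $\theta(\gamma_u)$ is the conditional expectation of the sum along the unerased path, given the loop erasures. Jensen's inequality completes the proof. □

## Appendix 2

*Proof of Lemma 5.1.* For each $v$, choose $u(v)$ maximizing $p_t(\cdot,v)$, and define $P(v,v')=p_t(u(v),v')$. Then $P$ is a stochastic matrix with trace $Z(t)$.

Split $p_t$ into its part on the first $K$ eigenvectors and the remainder. This gives $P=Q+D$, where $Q$ has rank at most $K$ and every row of $D$ has norm at most $r=e^{-t\lambda_{K+1}}$. In particular, $\operatorname{tr}D\le Nr$.

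Define the row vector $\mu=\sum_{i\ge0}2^{-i}\mathbf 1^TP^i$. Its entries are at least one, they sum to $2N$, and $\mu P\le2\mu$. We work in $\ell^2(\mu)$. There, $P$ has operator norm at most $\sqrt2$ by Jensen's inequality, and

$$\|D\|_{\mathrm{HS}}^2=\sum_{v,v'}\frac{\mu(v)}{\mu(v')}D(v,v')^2\le2Nr^2 .$$

Let $\Pi'$ be the orthogonal projection of $\ell^2(\mu)$ on the range of $Q$. Then

$$\operatorname{tr}Q=\operatorname{tr}(\Pi'P)-\operatorname{tr}(\Pi'D)\le\sqrt2\,K+\sqrt{2KN}\,r .$$

Hence $Z(t)\le\sqrt2\,K+(1+\sqrt2)Nr$, which implies the claim. □
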